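# GENERALIZED CONCAVITY AND POLYNOMIAL SOLVABILITY FOR MULTICRITERIA FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Cambini showed that a continuous $(C,C)$-quasiconcave bicriteria function has quasiconcave criteria, and that this fails for three criteria. We show that the vector problem can be tractable even when all its criteria are NP-hard to maximize. Let $f$ be a Borel $(C^{00},C^0)$-quasiconcave function of $n$ variables, where $C$ is a polyhedral cone defining $m$ criteria. On a compact convex set given by a separation oracle, a randomized algorithm finds an approximately weakly efficient point by comparisons alone. In exact real arithmetic its cost is polynomial in $n$, $m$ and the number of digits of accuracy. For Lipschitz functions, this identifies which of the nine classes of $(C^*,C^\#)$-quasiconcave functions admit such a bound. A version for Lipschitz functions, using function values, covers nonpolyhedral cones.

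## 1. Introduction

A generalization of concavity is useful in optimization to the extent that the corresponding problems can still be solved.

For vector functions, Cambini [3, 4] studied nine classes defined through the dominance order alone: if $y$ is better than $x$, then so are the points between them. He proved in [4] that a continuous $(C,C)$-quasiconcave bicriteria function has two quasiconcave criteria, which brings scalar methods to bear. He also showed that with three criteria the set of points dominating a given one need not be convex.

This leaves a basic question. Can problems in these classes be solved efficiently when the reduction to scalar quasiconcavity is lost?

Our main result, Theorem 5.1, gives a positive answer for approximate weak efficiency. It applies to every Borel $(C^{00},C^0)$-quasiconcave function ordered by a polyhedral cone. The algorithm is randomized, and it only asks which of two points is better for a given criterion. Its cost is polynomial in the numbers of variables, criteria and digits of accuracy. Within that accuracy, the answer is also no worse than a prescribed starting point. The same class contains quadratic functions all of whose criteria are NP-hard to maximize (Example 3.2).

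For Lipschitz functions and the Paretian cone we deduce a classification: six of the nine classes have polynomial oracle complexity, and the other three have exponential complexity (Theorem 6.1). We also treat Lipschitz functions ordered by nonpolyhedral cones (Theorem 6.2). For smooth functions, the first order condition studied in [4] yields a deterministic algorithm, which may however stop at a nearly critical point of a criterion (Theorem 3.1).

The closest earlier results need convex level sets or a distinguished point. Cutting plane methods for convex problems are classical [7, 11]. They have been run with comparisons for smooth convex functions [8] and for convex preference relations [12]. Beyond convexity, polynomial algorithms are due to Lee and Valiant [9] for star-convex functions, and to Anagnostides, Farina, Sandholm and Zhang [1] for variational inequalities satisfying the Minty condition. In both cases the hypothesis supplies one point, a star center or a Minty solution, which all the cuts preserve. Star-shapedness alone does not make optimization easy [5].

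Our hypothesis supplies no such point. A cut computed at $w$ is only guaranteed for points dominating $w$, so the cuts have to be taken along an improving sequence. We obtain this sequence by moving towards the center of the current ellipsoid until dominance is lost. To dispense with derivatives we use gradients of Gaussian averages with randomly displaced centers, an idea taken from [9].

## 2. Definitions and preliminary results

Let $f$ be defined on a convex set $S\subseteq\Re^n$, with values in a finite dimensional space ordered by a closed, convex, pointed cone $C$ with nonempty interior. As in [4], $C^0=C\setminus\{0\}$, $C^{00}$ is the interior of $C$, and $C^+$ is its positive polar. We write $z\le z'$ for $z'-z\in C$ and $z\ll z'$ for $z'-z\in C^{00}$. Open and closed Euclidean balls are denoted by $B(x,r)$ and $\bar B(x,r)$.

Given $C^*,C^\#\in\{C,C^0,C^{00}\}$, the function $f$ is called [3, 4]:

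*$(C^*,C^\#)$-quasiconcave* if, for distinct $x,y\in S$,
$$f(y)\in f(x)+C^*\ \Rightarrow\ f(x+\lambda(y-x))\in f(x)+C^\#\quad\forall\lambda\in(0,1);$$

*weakly $(C^{00},C)$-quasiconcave* if it is differentiable and
$$f(y)\gg f(x)\ \Rightarrow\ J_f(x)(y-x)\in C .$$

The smallest of the nine classes is $(C,C^{00})$. The six with $C^\#\ne C$ are contained in $(C^{00},C^0)$. A differentiable member of any of the nine is weakly $(C^{00},C)$-quasiconcave.

If $C$ is polyhedral and $d_1,\dots,d_m$ generate the extreme rays of $C^+$, the *criteria* are the functions $f_i=d_i^Tf$. Replacing $f$ by $(f_1,\dots,f_m)$ and $C$ by $\Re^m_+$ preserves the three dominance relations. Hence, except in Theorem 6.2, we take $C=\Re^m_+$ and set $e=(1,\dots,1)$.

**Definition 2.1**

i) A point $x\in S$ is *$\varepsilon$-weakly efficient* if no $y\in S$ satisfies $f(y)\ge f(x)+\varepsilon e$.

ii) Let $K$ be compact and convex, with $K+B(0,\rho)\subseteq S$. A point $x\in K$ is *$\rho$-dominated* if there is a ball $B(y,\rho)\subseteq K$ such that $f(p)\ll f(q)$ for all $p\in B(x,\rho)$ and $q\in B(y,\rho)$.

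The second notion is unaffected by strictly increasing transformations of the criteria. If $f$ is continuous and $K$ has nonempty interior, $x$ is weakly efficient in $K$ exactly when it is not $\rho$-dominated for any small $\rho>0$. The first notion will be used under the following assumptions:

$$\begin{gathered}S\text{ is compact, convex and given by a separation oracle},\quad B(0,r)\subseteq S\subseteq\bar B(0,R),\\ f(p)-f(q)\le L|p-q|\,e\quad\forall p,q\in S,\qquad 0<\varepsilon<LR .\end{gathered}\tag{2.1}$$

A *separation oracle*, given $c$, either confirms that $c$ is in the set or returns $g\neq0$ with $g^T(y-c)\ge0$ on the set. A *comparison* returns the sign of $f_i(p)-f_i(q)$ for chosen $i,p,q$. Algorithms use exact real arithmetic, including square roots, and randomized ones may draw uniform and Gaussian variables.

The first lemma is a form of the usual shallow cut [7, 11].

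**Lemma 2.1** Let $E=\{c+M\xi:|\xi|\le1\}$ with $M$ invertible, and let $|u|=1$. One can compute an ellipsoid $E'$ containing
$$\{c+M\xi:\ |\xi|\le1,\ u^T\xi\ge-1/(4n)\}$$
with $\operatorname{vol}E'\le \exp(-1/(11n))\operatorname{vol}E$. The norms of $M$ and $M^{-1}$ at most double.

*Proof* Set $b=1/(4n)$, $t=1/(2n)$, $\xi_1=u^T\xi$ and $\xi'=\xi-\xi_1u$. The points in question satisfy $|\xi|^2-1+t(\xi_1+b)(\xi_1-1)\le0$, that is,
$$(1+t)\Big(\xi_1-\frac{t(1-b)}{2(1+t)}\Big)^2+|\xi'|^2\le q,\qquad q=1+tb+\frac{t^2(1-b)^2}{4(1+t)}\le1+\frac3{16n^2}.$$
The semiaxes of this ellipsoid lie in $[1/2,2]$. Twice the logarithm of the volume ratio is $n\ln q-\ln(1+t)\le-3/(16n)$. ❑

A set $A\subseteq S$ is an *upper set* if $p\in A$ and $f(q)\ge f(p)$ imply $q\in A$. Put $V(w)=B(w,\rho/2)$. Near a $\rho$-dominated point, all upper sets are monotone with respect to one solid cone.

**Lemma 2.2** Let $f$ be Borel and $(C^{00},C^0)$-quasiconcave, and let $w$ be $\rho$-dominated by means of $B(y,\rho)$. Set $\gamma_0=y-w$ and $\Gamma=\{h\gamma:h\ge0,\ \gamma\in B(\gamma_0,\rho/2)\}$. Then
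$$f(q)\in f(p)+C^0\quad\text{whenever }p,q\in V(w),\ q-p\in\Gamma\setminus\{0\}.\tag{2.2}$$
Consequently:

i) each set $\{p\in V(w):f(p)=z\}$ has measure zero;

ii) for each Borel upper set $A$ there is a Borel set $\tilde A\subseteq\Re^n$ with $\tilde A+\Gamma\subseteq\tilde A$ and $\tilde A\cap V(w)=A\cap V(w)$.

*Proof* If $p\in V(w)$ and $\gamma\in B(\gamma_0,\rho/2)$, then $p+\gamma\in B(y,\rho)$, so $f(p+\gamma)\gg f(p)$. In particular $\gamma\ne0$. This gives (2.2) for $q-p=h\gamma$ with $0<h\le1$. For larger $h$, subdivide $[p,q]$.

By (2.2), the set in i) meets each line parallel to $\gamma_0$ at most once, and Fubini's theorem applies.

For ii), take $\tilde A=(A\cap V(w))+\Gamma$, which is the union of $A\cap V(w)$ and an open set. The two properties follow from the convexity of $\Gamma$ and from (2.2). ❑

## 3. Beyond the bicriteria case: differentiable functions

The next two examples show what is lost with more than two criteria. The first adds a variable to Example 3.1 of [4].

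**Example 3.1** Let $f(x)=(x_1,x_2,x_3-x_1x_2)$ on $\Re^3$. If $f(y)\ge f(x)$, all three criteria are concave on $[x,y]$. Hence $f$ is both $(C,C)$-quasiconcave and $(C^{00},C^{00})$-quasiconcave. The set $\{f\ge f(0)\}$ contains $(1,0,0)$ and $(0,1,0)$ but not their midpoint. Thus $f$ is not $C$-quasiconcave in the sense of Luc [10], and no family of quasiconcave criteria induces the same order.

**Example 3.2** Take a graph with vertices $1,\dots,k$ and nonempty edge set $\mathcal E$, and put
$$g(u)=\frac1{8|\mathcal E|}\sum_{\{j,j'\}\in\mathcal E}(u_j-u_{j'})^2 .$$
Let $a_1,\dots,a_{2k}$ be the coordinate vectors of $\Re^k$ and their opposites, and let $b_1,\dots,b_{2k}$ be points of the closed unit ball of $\Re^l$. For $u\in[-1,1]^k$ and $v$ in that ball, define
$$f_i(u,v)=a_i^Tu+g(u)/25-|v-b_i|^2 .$$

This function is $(C,C^{00})$-quasiconcave. Indeed, let a nonzero feasible displacement $(\Delta u,\Delta v)$ decrease no criterion, and choose $i$ with $a_i^T\Delta u=-|\Delta u|_\infty$. Since $|\nabla g|_1\le1$ on the cube,
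$$|\Delta u|_\infty\le|\Delta u|_\infty/25+4|\Delta v| .$$
So $\Delta v\ne0$ and $|\Delta u|_\infty\le\frac{25}6|\Delta v|$. Along the displacement each criterion has quadratic coefficient
$$g(\Delta u)/25-|\Delta v|^2\le|\Delta u|_\infty^2/50-|\Delta v|^2<0,$$
and is therefore strictly concave.

On the other hand, $g$ is convex and even. Hence for every $i$ we have $\max f_i=1+\mathrm{mc}/(50|\mathcal E|)$, where $\mathrm{mc}$ is the size of a maximum cut. Computing the maximum of any one criterion within $1/(200|\mathcal E|)$ is therefore NP-hard [6].

Nevertheless the first order condition suffices to run an ellipsoid method. The proof shows the geometry of the main theorem in its simplest form.

**Theorem 3.1** Assume (2.1). Let $f$ be weakly $(C^{00},C)$-quasiconcave, with $L'$-Lipschitz gradients $\nabla f_i$. Let $x_0\in S$, $\omega>0$ and $\rho=\varepsilon r/(3LR)$. A deterministic algorithm using
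$$O\Big(n^2\log\frac{4R}\rho\ \log\Big(2+\frac{nL'R^2}{\omega\rho}\Big)\Big)$$
evaluations of $f$ and $J_f$ finds $x\in S$ with $f(x)\ge f(x_0)$ such that either $x$ is $\varepsilon$-weakly efficient or $|\nabla f_i(x)|\le\omega$ for some $i$.

*Proof* Put $U(x)=\{y\in S:f(y)\gg f(x)\}$. If $f(y)\ge f(x)+\varepsilon e$, then (2.1) gives $B((1-\rho/r)y,\rho)\subseteq U(x)$. So $x$ is $\varepsilon$-weakly efficient as soon as $U(x)$ contains no ball of radius $\rho$.

We maintain a point $x$ and an ellipsoid $E\supseteq U(x)$, with center $c$ and matrix $M$, starting from $x_0$ and $\bar B(0,R)$. If $c\notin S$, we cut $E$ by the separation oracle. Otherwise we find $w\in[x,c]$ and an index $i$ such that, with $g=\nabla f_i(w)$,
$$f(w)\ge f(x),\qquad g^T(c-w)\le\omega\rho/(4n).\tag{3.1}$$

If $f(c)\ge f(x)$, take $w=c$. If not, bisection gives two points $w$ and $w'=w+h(c-x)$ of $[x,c]$ such that $h>0$, $2L'R^2h\le\omega\rho/(4n)$, $f(w)\ge f(x)$, and $f_i(w')<f_i(x)$ for some $i$. Since $f_i(w')<f_i(w)$, Taylor's formula yields $g^T(c-x)\le2L'R^2h$. This implies (3.1).

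Replace $x$ by $w$; then $U(w)\subseteq E$ still holds. Stop if $|g|\le\omega$. Stop also if $|M^Tg|<\rho|g|$, since $E$ then contains no ball of radius $\rho$. In the remaining case, every $y=c+M\xi\in U(w)$ satisfies $g^T(y-w)\ge0$, so
$$(M^Tg)^T\xi\ge-\omega\rho/(4n)\ge-|M^Tg|/(4n).$$
Lemma 2.1 applies. After $\lceil11n^2\ln(4R/\rho)\rceil$ cuts, $E$ contains no ball of radius $\rho$. ❑

## 4. Gaussian densities of monotone sets

We now construct a substitute for the gradient which needs neither smoothness nor a lower bound on slopes. Let $Z$ be a standard Gaussian vector in $\Re^n$. For a Borel set $A$ and $\sigma>0$, put
$$\mu^A_\sigma(p)=\Pr(p+\sigma Z\in A),\qquad G^A_\sigma(p)=\sigma\nabla\mu^A_\sigma(p)=\mathbb E\,[Z\,1_A(p+\sigma Z)].$$
Differentiating the Gaussian density gives, for each unit vector $u$,
$$|G_\sigma^A|\le1,\qquad\Big|\frac{d^2}{dh^2}\mu^A_\sigma(p+h\sigma u)\Big|\le\mathbb E\,|(u^TZ)^2-1|\le2.\tag{4.1}$$

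**Remark 4.1** Both quantities can be estimated within $\kappa\in(0,1)$ by membership tests near $p$. Take empirical means, counting as zero, without testing them, the samples with $|Z|>2\sqrt n/\kappa$. Such samples have probability at most $\kappa^2/4$. By the Cauchy–Schwarz inequality, both biases are at most $\kappa/2$.

Call an estimate *accurate* if it is within $\kappa/2$ of its expectation. By Hoeffding's inequality, a number of tests polynomial in $n$, $1/\kappa$ and $\log(1/\theta)$ gives accuracy with probability at least $1-\theta$. An accurate estimate has error at most $\kappa$ for $A$. The same holds for every Borel set agreeing with $A$ on $\bar B(p,2\sqrt n\,\sigma/\kappa)$.

At a given scale $G^A_\sigma$ may be too small to be detected. The next lemma finds a scale and a point at which it is detectable and has almost no positive component along a prescribed vector.

**Lemma 4.1** Let $A$ be Borel with $A+\Gamma\subseteq A$, where the cone $\Gamma$ contains a ball $B(\gamma_0,\beta)$ with $|\gamma_0|\le1$. Let $0<\tau\le1$, let $N\ge1$ be an integer with $2^N\ge32/\beta$, and set $a=\tau/(128N)$. Let $s>0$ and $|v|\le1$, and let $P$ be a random point such that
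$$\tfrac14\le\mu^A_s(P)\le\tfrac34\ \text{ almost surely},\qquad\mathbb E\,v^TG^A_s(P)\le2a.\tag{4.2}$$
Independently draw $Z$ and a uniform $k\in\{1,\dots,N\}$. Set $\sigma=2^{-k}s$ and $X=P+\sqrt{s^2-\sigma^2}\,Z$. Then
$$\Pr\big(\tau|G^A_\sigma(X)|-v^TG^A_\sigma(X)\ge a\big)\ge a/2 .$$

*Proof* Let $\sigma_j=2^{-j}s$, $X_0=P$ and $X_j=X_{j-1}+\sqrt3\,\sigma_jZ_j$, where the $Z_j$ are independent standard Gaussian vectors. Then $X_j$ has the law of $X$ given $k=j$. Given the first $j$ steps, the limit $X_\infty$ is Gaussian with mean $X_j$ and covariance $\sigma_j^2I$. Hence $\mu_j=\mu^A_{\sigma_j}(X_j)$ is a martingale converging in $L^2$ to $1_A(X_\infty)$.

Write $G_j=G^A_{\sigma_j}(X_j)$. Apply to each increment the Gaussian Poincaré inequality $\operatorname{Var}\varphi(Z)\le\mathbb E|\nabla\varphi(Z)|^2$, see [2]. This gives
$$\frac3{16}\le\mathbb E\,\mu_0(1-\mu_0)=\sum_{j\ge1}\mathbb E(\mu_j-\mu_{j-1})^2\le3\sum_{j\ge1}\mathbb E|G_j|^2\le3\sum_{j\ge1}\mathbb E|G_j| .\tag{4.3}$$

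Gaussian convolution commutes with differentiation, so
$$\mathbb E[G_j\mid P]=2^{-j}G^A_s(P).\tag{4.4}$$
Each $\mu^A_{\sigma_j}$ is nondecreasing in all directions of $B(\gamma_0,\beta)$, whence $\beta|G_j|\le\gamma_0^TG_j$. By (4.4), $\mathbb E|G_j|\le2^{-j}/\beta$. Therefore $\sum_{j>N}\mathbb E|G_j|\le1/32$, and (4.3) yields
$$\mathbb E|G^A_\sigma(X)|\ge\frac1{32N}.$$
Also $\mathbb E\,v^TG^A_\sigma(X)\le2a$, by (4.2) and (4.4). So the variable in the statement has mean at least $4a-2a=2a$. As it never exceeds $2$, it is at least $a$ with probability at least $a/2$. ❑

## 5. Weak efficiency by means of comparisons

**Theorem 5.1** Let $K\subseteq\bar B(0,R)\subset\Re^n$ be a compact convex set given by a separation oracle. Let $x_0\in K$, $0<\rho\le R$ and $0<\eta<1/2$. Let $f:K+B(0,\rho)\to\Re^m$ be Borel and $(C^{00},C^0)$-quasiconcave, with $C=\Re^m_+$. There is a randomized algorithm, accessing $f$ only by comparisons, which with probability at least $1-\eta$ returns $x\in K$ such that:

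i) $x$ is not $\rho$-dominated;

ii) $\sup_{B(x,\rho)}f_i\ge\inf_{B(x_0,\rho)}f_i$ for every $i$.

The number of comparisons, oracle calls and arithmetic operations is polynomial in $n$, $m$, $\log(2R/\rho)$ and $\log(1/\eta)$.

*Proof* Rescale so that $R=1$, and let $S=K+B(0,\rho)$.

**Parameters.** Set
$$T=\lceil11n^2\ln(4/\rho)\rceil,\quad\chi=2^T,\quad\tau=\frac1{12n},\quad\beta=\frac\rho{4\chi^2},\quad N=\Big\lceil\log_2\frac{32}\beta\Big\rceil,$$
$$a=\frac\tau{128N},\quad\kappa=\frac{a\tau}{12},\quad\theta=\frac\eta{7(T+1)},$$
$$Q=\Big\lceil\frac{2m}{\kappa^2}\ln\frac{2m}\theta\Big\rceil,\quad\Pi=2(m+1)Q,\quad\Lambda=\sqrt{2n\Pi/\theta},$$
$$\delta_0=\frac\rho8,\qquad\delta_{t+1}=\frac{\rho\,\theta\,\delta_t}{12\cdot2^N\chi^2\Lambda\, m\Pi^2},\qquad s_t=\frac{\delta_t}{3\chi\Lambda}.$$
Then $\sum_t\delta_t<\rho/4$, $s_t\le\tau$ and $\Lambda\ge2\sqrt n/\kappa$. The numbers $T$, $N$, $1/\kappa$, $\Pi$ and $\log(1/s_t)$, for $t\le T$, are polynomially bounded.

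**The state.** There are rounds $t=0,1,\dots,T$. The algorithm keeps an ellipsoid $E$, a point $x$, a vector of levels $z$, and points $p_1,\dots,p_m$. Each $z_i$ is the value of $f_i$ at a stored point. Thus one comparison decides membership in the upper set
$$A_i=\{q\in S:f_i(q)\ge z_i\}.$$
Define
$$Y(z)=\{y:\ B(y,\rho/2)\subseteq K\text{ and }f\gg z\text{ on }B(y,\rho/2)\}.$$
We shall maintain the following conditions at the end of round $t$.

(I1) For every $i$, $f_i(p_i)\ge z_i\ge\inf_{B(x_0,\rho)}f_i$ and $|p_i-x|\le\delta_0+\dots+\delta_t$.

(I2) If $x$ is $\rho$-dominated, then $B(p_i,\delta_{t+1})\subseteq A_i$ for every $i$.

(I3) $x\in K\cap E$ and $Y(z)\subseteq E$.

**A round $t\ge1$.** If the center $c$ of $E$ is outside $K$, cut $E$ by the separation oracle and Lemma 2.1, and end the round. This preserves (I1)–(I3).

Suppose $c\in K$, and put $s=s_t$. We use affine coordinates in which $E$ is the unit ball and $c=0$. Gaussian laws, inner products and the norm $\|\cdot\|$ refer to these coordinates. The symbols $|\cdot|$, $B$ and $V$ keep their original meaning. By Lemma 2.1, the two norms differ by a factor of at most $\chi$. All estimates are those of Remark 4.1.

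*Step 1: line search.* Let $\ell=\|x\|\le1$ and $v=-x/\ell$, with $v=0$ if $\ell=0$. For $\lambda\in[0,\ell]$ put
$$\varphi_i(\lambda)=\mu_s^{A_i}(p_i+\lambda v).$$
A tested value $\lambda$ is *accepted* if the estimates of all the $\varphi_i(\lambda)$ are at least $1/2$. If $0$ is rejected, stop and return $x$. Otherwise there are two cases.

(a) If $\ell\le s/5$, take $\lambda=0$. If $\ell>s/5$ and $\ell$ is accepted, take $\lambda=\ell$.

(b) If $\ell>s/5$ and $\ell$ is rejected, bisection gives an accepted $\lambda$ and a rejected $\lambda'$ with $s/10<\lambda'-\lambda\le s/5$.

Put $w=x+\lambda v\in K\cap E$ and $p_i'=p_i+\lambda v$. In case (a), $\|w\|\le\tau$.

*Step 2: choice of an upper set.* In case (b), choose $i$ whose estimate at $\lambda'$ is below $1/2$. Let $A=A_i$, and let $P$ be uniform on $p_i+[\lambda,\lambda']v$.

In case (a), replace $v$ by $0$ and let $P=w$. Draw $Q$ points $q=w+sZ$, and consider the upper sets
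$$A_q=\{p\in S:\ f(p)\text{ is lexicographically at least }f(q)\}.$$
Let $A$ be the first of them for which the estimate of $\mu_s^{A_q}(w)$ lies in $[0.3,0.7]$. If there is none, stop and return $w$.

*Step 3: cut.* Draw $Q$ independent pairs $(\sigma,X)$ as in Lemma 4.1. Keep the first for which the estimate $\hat G$ of $G^A_\sigma(X)$ satisfies
$$\tau\|\hat G\|-v^T\hat G\ge a/2.\tag{5.1}$$
If there is none, stop and return $w$. Otherwise the next ellipsoid is given by Lemma 2.1 with $u=\hat G/\|\hat G\|$.

*Step 4: renewal of the levels.* Still in the old coordinates, draw two batches of $Q$ points from each of the laws of
$$p_1'+sZ,\ \dots,\ p_m'+sZ,\quad X+\sigma Z .$$
For each $i$, sort these $\Pi$ points according to $f_i$, breaking ties arbitrarily. The new $p_i$ is the best point, and the new level $z_i'$ is the value at the second best. The new $x$ is $w$.

Round $0$ consists of Step 4 alone, with $E=\bar B(0,1)$, $w=p_i'=X=x_0$ and $\sigma=s=s_0$. After round $T$, return $x$.

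**Location of the queries.** Apart from those used for estimates, a round draws at most $2Q+\Pi\le2\Pi$ Gaussian vectors $Z$. We abort if one of them has norm greater than $\Lambda$. By Markov's inequality, this has probability at most $2\Pi n/\Lambda^2=\theta$.

Otherwise, each point sampled in Steps 2–4 and compared, or tested at the final values $\lambda,\lambda'$, is within $\|\cdot\|$-distance $3\Lambda s$ of $w$ or of some $p_i'$. Its Euclidean distance from $w$ is thus at most $\delta_0+\dots+\delta_t<\rho/4$. The same bound holds on the whole truncation balls of the corresponding estimates. The other points tested in Step 1 are likewise within $\rho/4$ of $[x,c]$. So all comparisons take place in $S$.

Choose the sample sizes so that all estimates of a round are accurate, except with probability $\theta$. The stated complexity follows. Below we assume accuracy and no abort. Each probability is conditional on the preceding steps and is computed for the untruncated draws, with $f$ extended by zero outside $S$.

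**An early stop is correct.** If $x$ is $\rho$-dominated, (I2) for the preceding round gives $\varphi_i(0)\ge1-\kappa^2/4$ for all $i$, so $0$ is accepted. Hence a point returned in Step 1 satisfies i). It satisfies ii) by (I1).

For the accepted $\lambda$ we have
$$\varphi_i(\lambda)\ge1/2-\kappa\ge1/3\qquad\forall i.\tag{5.2}$$
Therefore each $A_i$ meets $V(w)$, and $w$ satisfies ii). It remains to show that if $w$ is $\rho$-dominated, a stop in Step 2 or 3 has probability at most $2\theta$.

In case (a), let $\nu$ be the law of $w+sZ$ conditioned on $V(w)$, an event of probability at least $1-\kappa^2/4$. By Lemma 2.2 i), independent samples from $\nu$ almost surely have distinct values of $f$. By symmetry, for $q$ with law $\nu$,
$$\mathbb E\,\nu(A_q)^j=\frac1{j+1}\qquad(j=1,2,\dots).$$
Thus $\nu(A_q)$ is uniform on $[0,1]$. Each draw of Step 2 therefore has $\nu(A_q)\in[0.4,0.6]$ with probability at least $1/6$, and such a draw passes the test. So Step 2 stops with probability at most $(5/6)^Q\le\theta$.

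In either case, let $\Gamma$ and $\tilde A$ be given by Lemma 2.2. In the present coordinates $\Gamma$ contains a ball of radius $\rho/(2\chi)$ whose center has norm at most $2\chi$. Hence it contains a ball of radius $\beta$ whose center has norm at most $1$. By Remark 4.1, our estimates near $w$ are valid for $\tilde A$.

We check (4.2) for $\tilde A$. In case (a) it is immediate, since $v=0$. In case (b), the function $\tilde\varphi(h)=\mu_s^{\tilde A}(p_i+hv)$ is $(1/s)$-Lipschitz, with $\tilde\varphi(\lambda)\ge1/2-\kappa$ and $\tilde\varphi(\lambda')\le1/2+\kappa$. On $[\lambda,\lambda']$ it therefore differs from $1/2$ by at most $\kappa+1/5\le1/4$. Moreover
$$\mathbb E\,v^TG_s^{\tilde A}(P)=s\,\frac{\tilde\varphi(\lambda')-\tilde\varphi(\lambda)}{\lambda'-\lambda}\le20\kappa\le2a .$$
A draw realizing the event of Lemma 4.1 passes (5.1), because $a-2\kappa\ge a/2$. So Step 3 stops with probability at most $(1-a/2)^Q\le\theta$.

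**The levels do not decrease.** From now on the round reaches Step 4, and $w$ need not be $\rho$-dominated. By (5.2), except with probability $2m(2/3)^Q\le\theta$, both batches centered at $p_i'$ meet $A_i$, for every $i$. Then $z'\ge z$. Together with the location of the samples, this gives (I1). In round $0$, (I1) is immediate.

**Condition (I2) is restored.** Suppose that $w$ is $\rho$-dominated, and take $\gamma_0$ from Lemma 2.2, so that $\|\gamma_0\|\le2\chi$. Fix $i$ and an ordered pair $q,q'$ of different samples of Step 4. Condition on $q'$, and let $\tilde D$ be the extension given by Lemma 2.2 of the upper set $D=\{p\in S:f_i(p)\ge f_i(q')\}$.

Put $h=2\delta_{t+1}/\rho$. If $q-h\gamma_0\in\tilde D$, then
$$B(q,\delta_{t+1})=q-h\gamma_0+hB(\gamma_0,\rho/2)\subseteq\tilde D .$$
The sample $q$ has standard deviation at least $2^{-N}s$. By (4.1), the probability that $q\in\tilde D$ while $B(q,\delta_{t+1})\not\subseteq\tilde D$ is therefore at most
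$$\Pr(q\in\tilde D)-\Pr(q-h\gamma_0\in\tilde D)\le\frac{2\chi h}{2^{-N}s}=\frac\theta{m\Pi^2}.$$
Except with probability $\theta$, this happens for no index and no pair. Apply this to the best and second best samples for $f_i$. The ball in question lies in $V(w)$, where $D$ and $\tilde D$ agree, so (I2) follows. The argument includes round $0$.

**The cut is valid.** Condition (I3) is trivial in round $0$, so let $t\ge1$. We first show that, except with probability $\theta$, the set $H=\{q\in V(w):f(q)\le z'\}$ satisfies
$$\mu_\sigma^H(X)\ge1-\kappa^2.\tag{5.3}$$
Under the law of $X+\sigma Z$, choose quantiles $\zeta_i$ with
$$\Pr(f_i>\zeta_i)\le\frac{\kappa^2}{2m}\le\Pr(f_i\ge\zeta_i).$$
Except with probability $2m(1-\kappa^2/(2m))^Q\le\theta$, both batches from this law meet $\{f_i\ge\zeta_i\}$, for every $i$. Then $z_i'\ge\zeta_i$. The complement of $V(w)$ has measure at most $\kappa^2/4$, and (5.3) follows.

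By (5.1), $\|\hat G\|\ge a/4$ and $u^Tv\le\tau$. In case (b) we have $w=-(\ell-\lambda)v$, and in case (a) we have $\|w\|\le\tau$. In both cases
$$u^Tw\ge-\tau.\tag{5.4}$$
In particular $w$ belongs to the next ellipsoid.

Now let $y\in Y(z')\subseteq Y(z)\subseteq E$, and put $\gamma=y-w$, so that $\|\gamma\|\le2$. We claim that
$$u^T\gamma\ge-2\tau.\tag{5.5}$$
This is clear if $\|\gamma\|\le\tau$. Otherwise put $\hat\gamma=\gamma/\|\gamma\|$, and note that $\kappa\sigma<\|\gamma\|$. For $q\in H$ we have $q+\gamma\in B(y,\rho/2)$, so
$$f(q+\gamma)\gg z'\ge f(q).$$
By $(C^{00},C^0)$-quasiconcavity, $f(q+\kappa\sigma\hat\gamma)\ge f(q)$. Translation by $\kappa\sigma\hat\gamma$ thus maps $A\cap H$ into $A$. From (5.3) and (4.1),
$$-\kappa^2\le\mu^A_\sigma(X+\kappa\sigma\hat\gamma)-\mu^A_\sigma(X)\le\kappa\,\hat\gamma^TG^A_\sigma(X)+\kappa^2 .$$
Hence $\hat\gamma^T\hat G\ge-3\kappa$, and $u^T\hat\gamma\ge-12\kappa/a=-\tau$. This proves (5.5).

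Adding (5.4) and (5.5) gives $u^Ty\ge-3\tau=-1/(4n)$. So $y$ belongs to the next ellipsoid, and (I3) holds.

**Conclusion.** The exceptional events of a round have total probability at most $7\theta$, so those of all rounds have probability at most $\eta$. Suppose none occurs and round $T$ is completed. Then ii) holds by (I1).

If $x$ were $\rho$-dominated by means of $B(y,\rho)$, then (I1) would give $f\gg z$ on $B(y,\rho)$. Hence $B(y,\rho/2)\subseteq Y(z)\subseteq E$. But after $T$ cuts the volume of $E$ is at most that of a ball of radius $\rho/4$. This contradiction proves i). ❑

**Remark 5.1** The degree of the polynomial is large, and we have not analyzed rounding errors or inexact comparisons. We do not know whether randomization can be avoided under the hypotheses of Theorem 5.1.

## 6. The nine classes and nonpolyhedral cones

We can now compare the classes of [3, 4] by their complexity. The negative half of the next theorem is the standard hidden peak argument, see [11].

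**Theorem 6.1** Let $C=\Re^m_+$, and consider the $(C^*,C^\#)$-quasiconcave functions satisfying (2.1).

i) Let $C^\#\ne C$ and $x_0\in S$. A randomized algorithm finds, with probability at least $1-\eta$, an $\varepsilon$-weakly efficient $x$ with $f(x)\ge f(x_0)-\varepsilon e$. It uses comparisons only, and its cost is polynomial in $n$, $m$, $\log(2LR^2/(r\varepsilon))$ and $\log(1/\eta)$.

ii) Let $C^\#=C$. Even for $S=\bar B(0,1)$ and $L=1$, finding an $\varepsilon$-weakly efficient point with probability at least $1/2$ requires at least $\frac12(4\varepsilon)^{-n}-1$ evaluations of $f$ in the worst case.

*Proof* i) The function is $(C^{00},C^0)$-quasiconcave. Put $\alpha=\varepsilon/(5LR)$. Apply Theorem 5.1 to $K=(1-\alpha)S$ and $\rho=\alpha r$, starting from $(1-\alpha)x_0$; note that $K+B(0,\rho)\subseteq S$. Its conclusion ii) gives $f(x)\ge f(x_0)-3\alpha LRe$.

For $y\in S$ put $y'=(1-2\alpha)y$. Then
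$$B(y',\rho)\subseteq K,\qquad f\ge f(y)-3\alpha LRe\ \text{ on }B(y',\rho).\tag{6.1}$$
On $B(x,\rho)$ we have $f\le f(x)+\alpha LRe$. So $f(y)\ge f(x)+\varepsilon e$ would make $x$ $\rho$-dominated.

ii) A maximal $4\varepsilon$-separated subset of $S$ has at least $(4\varepsilon)^{-n}$ points. Choose $b$ uniformly among them, and let
$$f(x)=\max\{0,\,2\varepsilon-|x-b|\}\,e .$$
This function belongs to all three classes with $C^\#=C$. Its $\varepsilon$-weakly efficient points lie in $B(b,2\varepsilon)$, and these balls are disjoint for different $b$.

Fix the random choices of an algorithm making at most $k$ evaluations. When all answers are zero, its queries and its output meet at most $k+1$ of the balls. For every other $b$ it fails. Its probability of success is thus at most $(k+1)(4\varepsilon)^n$. ❑

In particular, for the functions of Example 3.2 an approximately weakly efficient point can be found at polynomial cost, although each criterion is NP-hard to maximize.

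When function values are available, the cone need not be polyhedral, and the number of evaluations does not depend on the dimension of the image space.

**Theorem 6.2** Let $C$ be a closed, convex, pointed cone given by a membership oracle, and let $e\in C^{00}$ and $d\in\operatorname{int}C^+$ be given. Assume (2.1), and suppose that one of the following holds:

i) $f$ is $(C^{00},C^0)$-quasiconcave;

ii) $f$ is differentiable, and $f(y)\gg f(x)$ implies $J_f(x)(y-x)\in C^0$.

Given $x_0\in S$, a randomized algorithm finds, with probability at least $1-\eta$, an $\varepsilon$-weakly efficient $x$ with $f(x)\ge f(x_0)-\varepsilon e$. The number of evaluations of $f$ and of oracle calls is polynomial in $n$, $\log(2LR^2/(r\varepsilon))$ and $\log(1/\eta)$.

*Proof* Let $K=(1-\alpha)S$, $\rho=\alpha r$ and $T=\lceil11n^2\ln(4R/\rho)\rceil$, where $\alpha$ is the largest of $1/2,1/4,\dots$ for which $(2T+5)\alpha LR\le\varepsilon$. Then $\log(1/\alpha)=O(\log(2nLR^2/(r\varepsilon)))$.

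We begin with an observation. Suppose that $f(p+\gamma)\gg f(p)$ for all $p\in V(w)$. Then
$$f(p+h\gamma)\in f(p)+C^0\quad\text{whenever }h>0\text{ and }p,\ p+h\gamma\in V(w).\tag{6.2}$$
Under i) this was shown in the proof of Lemma 2.2. Under ii), $J_f(p)\gamma\in C^0$ throughout $V(w)$. The mean value theorem, applied to $g^Tf$ for each $g\in C^+$, puts the increment in $C$. Applied to $d^Tf$, it shows that the increment is nonzero. Thus Lemma 2.2 holds in both cases, and its part i) holds for $d^Tf$ as well.

Run rounds $1,\dots,T$ of the algorithm of Theorem 5.1 from $(1-\alpha)x_0$, with the parameters for $m=1$ and three changes:

- In each round take $p_1=x$ and $A_1=\{q:f(q)\ge f(x)-L\rho e\}$.
- In case (a) take $A_q=\{p:d^Tf(p)\ge d^Tf(q)\}$.
- Step 4 only replaces $x$ by $w$.

Since $A_1\supseteq B(x,\rho)$, the value $0$ is accepted. As before, outside the exceptional events, a point returned early is not $\rho$-dominated, and $A_1$ meets $V(w)$. The latter fact gives, in each round,
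$$f(w)\ge f(x)-2L\rho e.\tag{6.3}$$

The cut made at $w$ retains every $y\in E$ such that $B(y,\rho/2)\subseteq K$ and each point of $B(y,\rho/2)$ strictly dominates each point of $V(w)$. To see this, repeat the proof of (5.5) with $H=B(w,\rho/4)$. This set satisfies (5.3), and its translate by $\kappa\sigma\hat\gamma$ lies in $V(w)$. By (6.2), the translation maps $A\cap H$ into $A$, which is all that proof requires.

Let $x$ be the output. By (6.3), $f(x)\ge f(x_0)-(2T+1)\alpha LRe\ge f(x_0)-\varepsilon e$. Moreover, for $w=x$ and for each earlier $w$,
$$f\le f(x)+(2T+1)\alpha LRe\quad\text{on }B(w,\rho).$$

Suppose that $f(y)\ge f(x)+\varepsilon e$ for some $y\in S$. By (6.1), every point of $B(y',\rho)$ strictly dominates every point of all these balls. Hence $x$ is $\rho$-dominated, so the algorithm did not stop early. Also $B(y',\rho/2)$ survived all $T$ cuts. This contradicts the volume bound. ❑
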